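# Divergence of RKHS policy iteration on dense collocation sets and a sharp smoothness threshold in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ehring, Azmi and Haasdonk recover the optimal value function of an infinite-horizon control problem by minimal-norm kernel collocation. They solve the collocation problem by a kernel policy iteration (RKHS–PI) and leave its convergence open. We show that their hypotheses do not imply even local convergence. We construct problems with at least two control inputs, and arbitrarily dense sets of centers, for which every fixed point of RKHS–PI is unstable and the iterates have no limit for almost every initial policy. No fixed damping factor restores stability. This happens on uniform grids for every Matérn kernel of smoothness $1<\nu<2$. In state dimension $N\ge3$, it also happens for Gaussian and smoother Matérn kernels with $C^\infty$ data, if either the centers are unfavorable or the running cost is degenerate. Conversely, for nondegenerate problems on convex invariant domains, with the value function in the RKHS, we prove local convergence on fine quasi-uniform centers separated from the origin when $\nu>1+N/2$. In the plane, the threshold for this class is therefore $\nu=2$.

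***Key words*** — Policy iteration, Hamilton–Jacobi–Bellman equation, reproducing kernel Hilbert spaces, Gauss–Newton method, counterexamples

***MSC*** — 49L20, 46E22, 49M15, 65N35, 65H10

## 1 Introduction

A convergence theorem for the minimizers of a nonconvex collocation problem does not tell us whether a given solver finds them. We study this question for the optimal control problem
$$
v^*(x)=\inf_{\mathbf u\in L^\infty([0,\infty);\mathbb R^M)}\int_0^\infty \big[h(\mathbf x)+|\mathbf u|_R^2\big]\,dt,\qquad \dot{\mathbf x}=f(\mathbf x)+g(\mathbf x)\mathbf u,\quad \mathbf x(0)=x\in\mathbb R^N,
$$
where $|u|_R^2=u\cdot Ru$ and $N\ge2$. The optimal value function (OVF) $v^*$ is sought on a bounded domain $\Omega$ containing the origin.

**Assumption 1.** The data $f,g,h$ are $C^1$ on $\mathbb R^N$, with $f(0)=0$, $h(0)=0$ and $h(x)>0$ for $x\ne0$. The matrix $R$ is symmetric positive definite.

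With $G=gR^{-1}g^\top$, a $C^1$ OVF satisfies the Hamilton–Jacobi–Bellman (HJB) equation
$$
f\cdot\nabla v-\tfrac14\nabla v\cdot G\nabla v+h=0. \tag{1.1}
$$
Ehring, Azmi and Haasdonk [1] minimize the norm of a reproducing kernel Hilbert space (RKHS) subject to $v(0)=0$ and to conditions on a finite set $X\subset\Omega\setminus\{0\}$ of centers. These conditions are (1.1) and the verification inequalities $\alpha|x|^2\le v(x)\le\beta|x|^2$. Suppose that $v^*$ belongs to the RKHS and obeys these bounds. Then, by [1, Theorem 4.2], the minimizers converge to $v^*$ near the origin along every nested sequence of centers with dense union.

Their solver, RKHS–PI [1, Algorithm 1], is a Gauss–Newton method that coincides with policy iteration (PI). The inequalities are checked after each step but do not influence the iterates. For its local behavior, the authors refer to classical Gauss–Newton theory. They list a convergence proof and the use of damping as future work.

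The closest earlier results fall into three groups.

**Kernel collocation.** The nonlinear recovery method and its Gauss–Newton solver come from [2]. Error bounds and convergence theorems for its minimizers are given in [3, 4], and error bounds for linear Lyapunov equations in [5]. Recent kernel methods for HJB equations use matrix inequalities [6] or norm-constrained residual minimization [7]. These results do not decide whether RKHS–PI converges.

**Policy iteration.** Exact PI for the present problem is analyzed in [8], where the loss of one derivative per step is pointed out. Approximate PI is known to oscillate for some Markov decision problems [9]. Nonconvergence caused by mismatched quadrature in finite element codes was observed in [10]. In our examples, all collocation equations are solved exactly, the OVF lies in the RKHS, and the centers are arbitrarily dense.

**Gauss–Newton methods.** The local rate at a minimizer with nonzero residual is a product of curvature and residual, and it can exceed one [11]. Unstable fixed points typically attract only a null set [12, 13]. We use both principles. The work lies in showing that *all* fixed points can be unstable on arbitrarily dense centers. We are not aware of an earlier result of this kind for kernel collocation.

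The article is organized as follows. Section 2 describes RKHS–PI as a dynamical system. Section 3 gives an explicit counterexample on uniform grids for Matérn smoothness $1<\nu<2$, which includes the linear Matérn kernel of [1]. Section 4 gives counterexamples with $2\le M<N$ for kernels of any smoothness. Section 5 proves local convergence for $\nu>1+N/2$, for the regular problems and uniform centers defined below. Section 6 lists the cases that remain open.

## 2 Background on RKHS policy iteration

### 2.1 Kernels, problems and centers

Let $\mathcal H$ be the RKHS of a positive definite kernel $k$ on $\Omega$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Put $\mathcal H_0=\{w\in\mathcal H:w(0)=0\}$. We write $\|\cdot\|_\infty$ for the supremum over $\Omega$ and $|\cdot|_\infty$ for the maximum over the centers.

**Assumption 2.** We have $k\in C^2(\Omega\times\Omega)$, and the functionals $w\mapsto\partial_iw(x)$, for $x\in\Omega\setminus\{0\}$ and $1\le i\le N$, are linearly independent on $\mathcal H_0$.

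The Gaussian kernel and the Matérn kernels
$$
k(x,y)=\Phi(x-y),\qquad \Phi(x)=(\gamma|x|)^\nu K_\nu(\gamma|x|),\qquad \nu>1,\ \gamma>0,
$$
satisfy this assumption even with $x=0$ included [14, Theorem 16.4]. Their products with $(x\cdot y)^2$ satisfy it as stated [1, Theorem 5.1]. For a Matérn kernel, $\mathcal H$ is the restriction of $H^m(\mathbb R^N)$ to $\Omega$, with an equivalent norm, where
$$
m=\nu+N/2 .
$$
The linear Matérn kernel has $\nu=3/2$.

**Definition 2.1.** A problem satisfying Assumption 1 is *regular* if

- (R1) $\Omega$ is convex and $f,g\in C^\infty$;
- (R2) $v^*\in\mathcal H$, and $\alpha^*|x|^2\le v^*(x)\le\beta^*|x|^2$ on $\Omega$ for some $\alpha^*,\beta^*>0$;
- (R3) $\Omega$ is forward invariant under the optimal closed-loop field $b=f-\frac12G\nabla v^*$;
- (R4) $h(x)\ge c|x|^2$ on $\Omega$ for some $c>0$.

A set $X$ is *$\delta$-uniform* if distinct points of $X\cup\{0\}$ are at least $\delta$ apart and every point of $\Omega$ lies within $C_0\delta$ of $X$. Here $C_0$ is fixed as $\delta\to0$.

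Of these conditions, [1, Theorem 4.2] requires only (R2).

We identify the OVF in our examples by the usual verification argument. Let $V\in C^1(\mathbb R^N)$ be positive definite, tend to infinity at infinity, and solve (1.1) on $\mathbb R^N$. Let $h$ be bounded away from zero outside every neighborhood of the origin. Then $V=v^*$. Indeed, a trajectory of finite cost has $\liminf_{t\to\infty}|\mathbf x(t)|=0$, so integrating the HJB inequality shows that its cost is at least $V(x)$. The feedback associated with $V$ gives a bounded trajectory of cost at most $V(x)$.

### 2.2 The iteration and its fixed points

Let $\mathcal V_X\subset\mathcal H_0$ be the span of the representers of the gradient functionals on $X$. Its elements $v$ correspond bijectively to coefficients $\kappa\in(\mathbb R^N)^X$ through
$$
\langle v,w\rangle=\sum_{x\in X}\kappa_x\cdot\nabla w(x)\qquad(w\in\mathcal H_0). \tag{2.1}
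$$
The map $\kappa\mapsto(\nabla v(x))_{x\in X}$ is given by a positive definite Gram matrix that depends continuously on the centers.

A policy enters RKHS–PI only through its values $u\in(\mathbb R^M)^X$. Put
$$
b_x=f(x)+g(x)u_x,\qquad L_uw=(b_x\cdot\nabla w(x))_{x\in X},\qquad U=\{u:b_x\ne0\text{ for all }x\in X\}.
$$
For $u\in U$, *policy evaluation* returns the element $w=E(u)$ of least norm in $\mathcal H_0$ such that
$$
b_x\cdot\nabla w(x)+h(x)+|u_x|_R^2=0\qquad(x\in X). \tag{2.2}
$$
It is the unique solution in $\mathcal V_X$ whose coefficients have the form $\kappa_x=\mu_xb_x$ with $\mu_x\in\mathbb R$. *Policy improvement* is the linear map
$$
\mathcal Kw=\big(-\tfrac12R^{-1}g(x)^\top\nabla w(x)\big)_{x\in X}.
$$
RKHS–PI iterates $T=\mathcal K\circ E$. The maps $E$, $\mu$ and $T$ are real analytic on $U$, and $T(U)\subset U$ by the proof of [1, Theorem 3.4].

The fixed points of $T$ are the policies $u=\mathcal Kv$ for which $v\in\mathcal V_X$ satisfies (1.1) on $X$ and has coefficients $\kappa_x=\mu_xb_x$. We also call $v$ a fixed point. By the Lagrange multiplier rule, every local minimizer of the norm in $\mathcal H_0$ subject to (1.1) on $X$ is a fixed point. Hence fixed points exist when $v^*\in\mathcal H$, and they include every minimizer in [1] at which no inequality is active.

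**Lemma 2.2.** At a fixed point, the spectral radius $\rho$ of $DT(u)$ is
$$
\rho=\sup\Big\{\tfrac12\Big|\sum_{x\in X}\mu_x\,\nabla w(x)\cdot G(x)\nabla w(x)\Big|\;:\;w\in\mathcal H_0,\ L_uw=0,\ \|w\|\le1\Big\}. \tag{2.3}
$$

*Proof.* For any $u\in U$ and any direction $\dot u$, put $\dot w=DE(u)\dot u$. Differentiating (2.2) and (2.1) gives
$$
b_x\cdot\nabla\dot w(x)=2\dot u_x\cdot R\,(T(u)_x-u_x),\qquad 
\langle\dot w,z\rangle=\sum_{x\in X}(\dot\mu_xb_x+\mu_xg(x)\dot u_x)\cdot\nabla z(x) \tag{2.4}
$$
for $z\in\mathcal H_0$. At a fixed point, $DE(u)$ therefore maps into $Z=\mathcal H_0\cap\ker L_u$. On $Z$, the finite-rank operator $DE(u)\mathcal K$ represents the symmetric form $-\frac12\sum_x\mu_x\nabla w(x)\cdot G(x)\nabla z(x)$. It has the same nonzero eigenvalues as $DT(u)=\mathcal K\,DE(u)$. ∎

**Definition 2.3.** Let $\Lambda>1$. RKHS–PI is *$\Lambda$-divergent* on $X$ if every fixed point has $\rho\ge\Lambda$ and the sequence $(T^iu)_{i\ge0}$ has no limit for Lebesgue-almost every $u\in U$.

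For such $u$, the surrogates $E(T^iu)$ have no pointwise limit on $\Omega$ either, since they lie in the finite-dimensional space $\mathcal V_X$. Moreover, the damped map $(1-\omega)I+\omega T$, with $0<\omega\le1$, has spectral radius at least $\omega\Lambda-1$ at every fixed point. Stability thus requires $\omega\le2/\Lambda$.

The next lemma is a version of the standard argument in [12, 13] that allows singular derivatives.

**Lemma 2.4.** Suppose that $U$ is connected, $\det DT\not\equiv0$, and every fixed point has $\rho>1$. Then the initial values whose orbits converge in $U$ form a null set.

*Proof.* At a fixed point, split the space as $E_1\oplus E_2$ according to the eigenvalues of $A=DT(u)$ of modulus at most one and greater than one. Choose norms and constants $1<a_1<a_2$ with $|A\xi|\le a_1|\xi|$ on $E_1$ and $|A\xi|\ge a_2|\xi|$ on $E_2$. Use their maximum on the sum. On a small open ball around $u$, the map $T-A$ has Lipschitz constant $\epsilon<(a_2-a_1)/2$.

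Consider two orbits that stay in this ball. If their difference satisfies $|\xi_2|>|\xi_1|$, this inequality persists, and $|\xi_2|$ grows at each step by at least the factor $a_2-\epsilon>1$. That is impossible. The points whose orbits stay in the ball therefore lie on a Lipschitz graph over $E_1$, which is a null set.

Countably many such balls cover the fixed points, and every orbit converging in $U$ eventually stays in one of them. Finally, preimages of null sets under $T$ are null, because the analytic function $\det DT$ is nonzero almost everywhere. ∎

## 3 Divergence on uniform grids

Let $k$ be a Matérn kernel with $1<\nu<2$, and fix $0<a<(2-\nu)/(m+1)$. Choose $\chi\in C_c^\infty((-\frac14,\frac14))$ with $0\le\chi\le1$ and $\chi(0)=1$. Define
$$
\delta_n=2^{-2^n},\qquad A_n=\delta_n^{-a},\qquad q(r)=r+\sum_{n\ge1}\delta_nA_n\,\chi\big(A_n(r/\delta_n-1)\big).
$$
On the open unit ball $\Omega$, consider the problem with $M=N$ and
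$$
f=0,\qquad g=R=I,\qquad h(x)=q(|x|)^2 . \tag{3.1}
$$
The grids $X_n=(\delta_n\mathbb Z^N\cap\Omega)\setminus\{0\}$ are nested and $\delta_n$-uniform, and their union is dense.

**Theorem 3.1.** Let $N\ge2$ and $1<\nu<2$. Problem (3.1) is regular. There is $c>0$ such that RKHS–PI is $(c\,\delta_n^{-a})$-divergent on $X_n$ for all large $n$.

The HJB equation forces a comparatively large gradient at the $2N$ centers closest to the origin. We show that this requires large multipliers $\mu_x$ at other centers. Write $S=\{\pm e_1,\dots,\pm e_N\}$.

**Lemma 3.2.** There are a finite set $Y$ with $S\subset Y\subset\mathbb Z^N\setminus\{0\}$ and a constant $C$ with the following property. For every small $\delta>0$ and every unit vector $\xi$, there are vectors $c_j$, $j\in Y$, with
$$
|c_j|\le C,\qquad c_{e_1}=\xi,\qquad c_j=0\quad(j\in S\setminus\{e_1\}),
$$
such that $w=\sum_{j\in Y}c_j\cdot\nabla_2k(\cdot,\delta j)$ satisfies
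$$
w(0)=0,\qquad \nabla w(\delta j)=0\quad(j\in S),\qquad |\nabla w(\delta j)|\le C\delta^{2\nu-2}|j|^{-N-3}\quad(j\in\mathbb Z^N,\ 0<|j|<1/\delta).
$$

*Proof.* See Appendix A. ∎

*Proof of Theorem 3.1.*

**Step 1 (Regularity).** The $n$-th spike of $q$ is supported in $(\frac34\delta_n,\frac54\delta_n)$. On the corresponding shell, $|\nabla h|\le C\delta_nA_n^3$, which tends to zero since $3a<1$. Thus $h\in C^1$. Also $h(x)\ge|x|^2$.

The verification argument gives $v^*(x)=2\int_0^{|x|}q$. The optimal feedback points radially inward, so $\Omega$ is invariant. The $n$-th spike contributes at most $\delta_n^2$ to $v^*$, which yields $|x|^2\le v^*(x)\le5|x|^2$. Finally,
$$
v^*(x)=|x|^2+\text{const}+\sum_n\delta_n^2V_n(x/\delta_n),\qquad V_n(x)=-2\int_{A_n(|x|-1)}^\infty\chi .
$$
The functions $V_n$ are smooth and supported in a fixed ball, and $\|V_n\|_{H^m}\le CA_n^{m+1}$. The $n$-th summand therefore has $H^m$ norm at most $C\delta_n^{2-\nu-a(m+1)}$. The series converges, so $v^*\in\mathcal H$.

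**Step 2 (The spectral radius bounds the multipliers).** Put $\delta=\delta_n$, and let $v$ be any fixed point on $X_n$. At each center, (1.1) gives $|\nabla v(x)|=2q(|x|)$ and $|b_x|=q(|x|)$.

Fix $\zeta\in C_c^\infty(B_{1/2}(0))$ equal to one near the origin. For a center $x$ and a unit vector $\xi\perp b_x$, consider the function
$$
y\mapsto\xi\cdot(y-x)\,\zeta((y-x)/\delta).
$$
It lies in $\mathcal H_0\cap\ker L_u$ and has norm at most $C\delta^{1-\nu}$. Its gradient is $\xi$ at $x$ and zero at the other centers. Lemma 2.2 gives $|\mu_x|\le C\rho\,\delta^{2-2\nu}$, and hence
$$
|\kappa_x|\le C\rho\,\delta^{2-2\nu}q(|x|). \tag{3.2}
$$

**Step 3 (Every fixed point is unstable).** We have $q(\delta)=\delta(1+A_n)$. For $j\notin S\cup\{0\}$, we claim that $q(\delta|j|)\le C\delta|j|^2$. Since $|j|\ge\sqrt2$, only a spike of index $i<n$ can meet $\delta|j|$. In that case $\delta|j|^2\ge\frac9{16}\delta_i^2/\delta\ge\frac9{16}$, while the spike has height at most one. This proves the claim.

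Take $w$ from Lemma 3.2, with $\xi$ the direction of $\nabla v(\delta e_1)$. The reproducing property gives
$$
\langle v,w\rangle=\sum_{j\in Y}c_j\cdot\nabla v(\delta j)\ge2\delta A_n-C\delta .
$$
On the other hand, (2.1) and (3.2) give
$$
\langle v,w\rangle\le C\rho\,\delta\sum_{j\notin S\cup\{0\}}|j|^{-N-1}\le C\rho\,\delta .
$$
Thus $\rho\ge cA_n$ for large $n$, with $c$ independent of the fixed point.

**Step 4 (Almost every orbit diverges).** Here $U=(\mathbb R^N\setminus\{0\})^{X_n}$ is connected, and (2.2) reads
$$
2u_x\cdot T(u)_x=h(x)+|u_x|^2. \tag{3.3}
$$
Any limit of an orbit therefore satisfies $|u_x|^2=h(x)$ and lies in $U$. By Lemma 2.4, it remains to find one point at which $DT$ is invertible.

No multiplier $\mu_x$ vanishes identically. To see this, fix the directions of all the vectors $u_y$. The vector $(\mu_y|u_y|)_y$ is then a fixed positive definite matrix applied to $\big(-(h(y)+|u_y|^2)/|u_y|\big)_y$. Its $x$-entry tends to $-\infty$ when $|u_x|\to0$ and the other lengths stay fixed. By analyticity, there is thus $u\in U$ with $\mu_x\ne0$ and $|u_x|^2\ne h(x)$ for all $x$.

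Suppose that $DT(u)\dot u=0$. Then $\dot w\in\mathcal V_{X_n}$ has zero gradient on $X_n$, so $\dot w=0$. The second identity in (2.4) gives $\dot u_x=t_xu_x$ with scalars $t_x$. The first identity and (3.3) give $t_x(h(x)-|u_x|^2)=0$. Hence $\dot u=0$. ∎

## 4 Divergence for smooth kernels and smooth data

A smoother kernel alone does not prevent divergence.

**Theorem 4.1.** Let $2\le M<N$, and let $k$ satisfy Assumption 2.

**(a)** Suppose that Assumption 2 holds with $x=0$ included. Consider a regular problem with $C^\infty$ data, $h(x)\ge c|x|^2$ on $\mathbb R^N$ and $\operatorname{rank}g=M$ on $\Omega$. Suppose that its OVF is $C^\infty$ on $\mathbb R^N$ and tends to infinity at infinity. An arbitrarily $C^\infty$-small change of $f$ and $h$ produces a regular problem with the same OVF and the following property. There is a nested sequence $(X_n)$ with dense union such that RKHS–PI is $(n+1)$-divergent on $X_n$ for every $n\ge1$.

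**(b)** Suppose that $\Omega$ is a ball centered at the origin and that $\mathcal H$ contains the restriction of $V(x)=\varphi(|x|^2)$, where $\varphi\in C^\infty([0,\infty))$, $\varphi(0)=0$ and $\inf\varphi'>0$. Let $(X_n)$ be *any* nested sequence with dense union. Then there are a problem with $C^\infty$ data and OVF $V$, satisfying Assumption 1 and (R1)–(R3), and indices $n_1<n_2<\cdots$ such that RKHS–PI is $(j+1)$-divergent on $X_{n_j}$.

In both cases, $\operatorname{rank}[f(x)\ g(x)]=M+1$ at every center, as in [1, Assumption 4].

Part (b) applies to the Gaussian kernel, all Matérn kernels with $\nu>1$, and their products with $(x\cdot y)^2$. Take $V(x)=|x|^2e^{-s|x|^2}$ on $\Omega$ with small $s>0$, and continue it radially with $\inf\varphi'>0$. This covers all four kernels proposed in [1].

The same $V$, with $f(x)=-x$, constant $g$ of rank $M$ and $h$ given by (4.1) below, is a starting problem for (a) with a Gaussian or Matérn kernel. For Matérn kernels, one may also start from any stabilizable linear–quadratic problem with positive definite state cost and input matrix of rank $M$, posed on a sublevel set of its OVF.

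We keep $V$, $g$ and $R$ fixed, vary $f$, and define
$$
h=-f\cdot\nabla V+\tfrac14\nabla V\cdot G\nabla V. \tag{4.1}
$$
The first lemma shows that the fixed points generically avoid a given subspace.

**Lemma 4.2.** Suppose that $\nabla V\ne0$ and $\operatorname{rank}g=M\ge2$ on $X$. Let $\mathcal P$ be a proper linear subspace of $\mathcal V_X$. There is a nonzero polynomial that vanishes at every $F=(f(x))_{x\in X}$ for which some fixed point lies in $\mathcal P$.

*Proof.* Write $p_x=\nabla v(x)$ and $d_x=p_x-\nabla V(x)$. In view of (4.1), the fixed point equations are
$$
b_x=F_x-\tfrac12G(x)p_x,\qquad\kappa_x=\mu_xb_x,\qquad b_x\cdot d_x=-\tfrac14d_x\cdot G(x)d_x .
$$
Partition the semialgebraic set of solutions $(v,F)$ with $v\in\mathcal P$ according to
$$
J=\{x:\kappa_x=0\},\qquad J'=\{x\in J:d_x=0\},\qquad I=\{x\notin J:g(x)^\top d_x=0\}.
$$
For given $v$, the possible values of $F_x$ lie on a line if $x\in I$ and on a hyperplane if $x\in J\setminus J'$. For $x\notin I\cup J$ there is at most one value, because the last equation determines $\mu_x$.

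Since the Gram matrix is positive definite, $(\kappa_x)_{x\in J}$ and $(p_x)_{x\notin J}$ together are linear coordinates on $\mathcal V_X$. Hence $v$ ranges over a set of dimension at most $N|X|-N|J|-M|I|$. The corresponding set of pairs $(v,F)$ has dimension at most
$$
N|X|-(M-1)|I|-|J\setminus J'|.
$$
This is less than $N|X|$ unless $I=\emptyset$ and $J=J'$. In that case, $v$ satisfies one more nontrivial affine condition. If $J=\emptyset$, it is $v\in\mathcal P$. Otherwise it is $d_x=0$ for some $x\in J$, which fails at $v=0$.

The projection to $F$ therefore has dimension less than $N|X|$. It lies in a proper algebraic set [15, Section 2.8]. ∎

The second lemma shows that a single center at which $f$ and $h$ are very small destabilizes all fixed points.

**Lemma 4.3.** Let $\operatorname{rank}g=M\ge2$ on $\Omega$ and $\operatorname{rank}[f\ g]=M+1$ on $X$. Let $y_0\in\Omega\setminus X$. If $y_0=0$, suppose that Assumption 2 includes the origin. Assume that no fixed point on $X$ satisfies $g(y_0)^\top\nabla v(y_0)=0$.

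Then, for every $\Lambda$, there is $\epsilon>0$ such that all fixed points on $X\cup\{y\}$ have $\rho>\Lambda$ whenever
$$
y\ne0,\qquad |y-y_0|+|f(y)|+h(y)<\epsilon .
$$
The number $\epsilon$ depends on $f$ and $h$ only through their values on $X$.

*Proof.* Otherwise there is a sequence $(y,f(y),h(y))\to(y_0,0,0)$ with fixed points $v$ satisfying $\rho\le\Lambda$. The Gram matrices on $X\cup\{y\}$ converge to a positive definite matrix, so the constants below are uniform along the sequence.

Since $M\ge2$, there is a unit vector $\xi\in\operatorname{range}g(y)$ orthogonal to $b_y$. It satisfies $\xi\cdot G(y)\xi\ge c$. Choose $w\in\mathcal H_0$ with $\nabla w(y)=\xi$, $\nabla w=0$ on $X$ and $\|w\|\le C$. Lemma 2.2 gives $|\mu_y|\le C$.

At every center, including $y$, equation (1.1) gives
$$
|u_x|_R^2=f(x)\cdot\nabla v(x)+h(x)\le C(1+\|v\|). \tag{4.2}
$$
For $x\in X$, the rank condition gives $|b_x|\ge c(1+|u_x|)$, and we have $|\mu_x||b_x|=|\kappa_x|\le C\|v\|$. Consequently, by (2.1) and (2.2),
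$$
\|v\|^2=-\sum_{x\in X\cup\{y\}}\mu_x\big(h(x)+|u_x|_R^2\big)\le C\|v\|(1+\|v\|)^{1/2}+C(1+\|v\|).
$$
Thus $v$ and all its multipliers remain bounded. The identity in (4.2) now shows that $u_y\to0$. Hence $b_y\to0$ and $\kappa_y=\mu_yb_y\to0$. A subsequence converges to a fixed point on $X$ with $g(y_0)^\top\nabla v(y_0)=0$, which is a contradiction. ∎

*Proof of Theorem 4.1.*

**Step 1 (Generic drifts).** Say that $X$ *detects* $y_0$ if $\{v\in\mathcal V_X:g(y_0)^\top\nabla v(y_0)=0\}$ is a proper subspace. For $y_0$ as in Lemma 4.3, this holds whenever $X$ contains a point close enough to $y_0$. Indeed, fix $0\ne\xi\in\operatorname{range}g(y_0)$, and let $r_x\in\mathcal H_0$ represent $w\mapsto\xi\cdot\nabla w(x)$. Then $\xi\cdot\nabla r_x(y_0)\to\|r_{y_0}\|^2>0$ as $x\to y_0$.

Let $D=\{x_1,x_2,\dots\}\subset\Omega\setminus\{0\}$ be countable. For each finite $X\subset D$, apply Lemma 4.2 to the subspaces $\{\kappa_x=0\}$, $x\in X$, and to the subspaces belonging to the points of $D\cup\{0\}$ that $X$ detects. The coefficients of the resulting polynomials generate a countable field. Call $f$ *generic* if the coordinates of $f(x_1),f(x_2),\dots$ are algebraically independent over this field and $f(x_i)\notin\operatorname{range}g(x_i)$ for all $i$. For generic $f$, the fixed points avoid all these subspaces.

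Starting from a smooth field $f^\circ$, we construct a generic drift of the form
$$
f=f^\circ+\sum_i\epsilon_i\,\phi_i\,(\xi_i-\nabla V). \tag{4.3}
$$
Here $0\le\phi_i\in C_c^\infty(\Omega\setminus\{0\})$ satisfies $\phi_i(x_i)=1$ and $\phi_i(x_l)=0$ for $l<i$. The vectors $\xi_i$ satisfy $|\xi_i|<\min_{\operatorname{supp}\phi_i}|\nabla V|$.

At stage $i$, first choose $\epsilon_i>0$ as small as desired. Then $f(x_i)$ ranges over an open ball as $\xi_i$ varies, so it can be chosen generically. Later terms do not change this value. For small enough $\epsilon_i$, the series converges in $C^\infty$ and is arbitrarily small. Each term can only increase the function $h$ in (4.1), and the $i$-th term increases it strictly at $x_i$.

**Step 2 (Instability implies divergence).** Let $f$ be generic and $X\subset D$ finite. Then $U=(\mathbb R^M)^X$. Take a fixed point, at which all $\mu_x$ are nonzero, and suppose that $DT(u)\dot u=0$. Then $g(x)^\top\nabla\dot w(x)=0$ on $X$, and $L_u\dot w=0$ by (2.4).

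Taking $z=\dot w$ in (2.4) gives $\dot w=0$. Hence $\dot\mu_xb_x+\mu_xg(x)\dot u_x=0$ for all $x$, and the rank condition yields $\dot u=0$. So $\det DT\not\equiv0$. By Lemma 2.4, it suffices to bound $\rho$ from below at all fixed points.

**Step 3 (Part (a)).** Take $V=v^*$ and $D=(\mathbb Q^N\cap\Omega)\setminus\{0\}$, and let $f^\circ$ be the given drift. By the verification argument, the OVF is unchanged. Conditions (R1), (R2) and (R4) persist. So does (R3), because the complement of $\Omega$ is backward invariant and the smooth closed-loop field is unchanged there.

Let $X_0\subset D$ be a finite set that detects the origin. Given $X_{n-1}$, apply Lemma 4.3 to $X_{n-1}\cup\{x_n\}$ with $y_0=0$ and $\Lambda=n+1$. Adding one point of $D$ close enough to the origin gives $X_n$.

**Step 4 (Part (b)).** Put $D=\bigcup_nX_n$, $R=I$ and $B=[e_1\cdots e_M]$. Choose distinct points $z_j\to0$ in $\Omega$ on the positive $e_N$-axis. Choose smooth functions $\psi_j$ with disjoint compact supports, such that $\psi_j=1$ near $z_j$.

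Successively choose $y_j\in D\setminus X_{n_{j-1}}$ very close to $z_j$, where $X_{n_0}=\emptyset$. Then choose $n_j$ so large that $y_j\in X_{n_j}$ and $X_{n_j}\setminus\{y_j\}$ detects $y_j$. Define
$$
g=B-\sum_j\psi_j\,\frac{y_jy_j^\top B}{|y_j|^2}.
$$
Since $z_j^\top B=0$, taking $y_j$ close enough to $z_j$ makes $g$ smooth and of rank $M$ everywhere. By construction, $g(y_j)^\top\nabla V(y_j)=0$.

Let $f^\circ=-\psi\nabla V$, where $\psi\ge0$ is smooth, equals one outside a compact set, and vanishes exactly on $\{0,y_1,y_2,\dots\}$. Enumerate $D$ so that each $X_{n_j}\setminus\{y_j\}$ is an initial segment, followed immediately by $y_j$. In (4.3), also require that $\phi_i(y_j)=0$ unless $x_i=y_j$.

When $x_i=y_j$, both $f(y_j)$ and $h(y_j)$ are $O(\epsilon_i)$, and the data on $X_{n_j}\setminus\{y_j\}$ are already fixed. Lemma 4.3 with $y=y_0=y_j$ lets us choose $\epsilon_i$ so that all fixed points on $X_{n_j}$ have $\rho>j+1$.

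The resulting $h$ is positive away from the origin and bounded away from zero at infinity. Hence $v^*=V$. The ball $\Omega$ is a sublevel set of $V$, so it is invariant. ∎

## 5 Local convergence above the threshold

We now give a converse. It shows that the restriction on $\nu$ in Theorem 3.1 is sharp for $N=2$, apart from the endpoint.

**Theorem 5.1.** Let $k$ be a Matérn kernel with $\nu>1+N/2$, that is, $m>N+1$. Consider a regular problem, and fix
$$
\frac{m-1}2<\sigma<\sigma_0:=\frac{(m-1)(2m-N-1)}{2m}.
$$
For all small $\delta$ and all $\delta$-uniform $X$, the map $T$ sends the ball
$$
\mathcal B=\{u:|u-\mathcal Kv^*|_\infty\le\delta^{(m-1)/2}\}
$$
into itself and has Lipschitz constant at most $C\delta^{\sigma-(m-1)/2}|\log\delta|^{1/2}$ there. From every initial policy in $\mathcal B$, RKHS–PI converges to the same function $v_X$, and
$$
\|\nabla(v_X-v^*)\|_\infty\le C\delta^\sigma .
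$$
For fixed $\alpha<\alpha^*$ and $\beta>\beta^*$ and small $\delta$, the function $v_X$ satisfies the verification inequalities strictly on $X$.

The condition $m>N+1$ implies $1<\sigma<\sigma_0<\nu-1\le m-2$. In particular, $\nu>2$, so functions in $\mathcal H$ have bounded continuous second derivatives. Since $-b\cdot\nabla v^*\ge h\ge c|x|^2$ and $|\nabla v^*|\le C|x|$, we obtain
$$
c|x|\le|b(x)|\le C|x|\qquad(x\in\Omega). \tag{5.1}
$$
The main ingredient is a sampling inequality for the closed-loop transport operator.

**Lemma 5.2.** Under the hypotheses of Theorem 5.1, every $w\in\mathcal H$ with $b\cdot\nabla w=0$ on $X$ satisfies $\|\nabla w\|_\infty\le C\delta^\sigma\|w\|$.

*Proof.* See Appendix B. ∎

*Proof of Theorem 5.1.* Put
$$
u^*=\mathcal Kv^*,\qquad\epsilon=\delta^\sigma,\qquad\eta=\delta^{(m-1)/2},\qquad\Gamma=\delta^{1-m}|\log\delta|^{1/2},\qquad\theta=\epsilon\Gamma\eta .
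$$
As $\delta\to0$, we have $\theta\to0$ and $\eta=o(\delta)$. For small $\delta$, we also have $\Gamma\eta^2\ge1$, $\epsilon\le\theta\eta$ and $\delta^{-1}\le\epsilon\Gamma$. By (5.1), every $u\in\mathcal B$ satisfies $|b_x|\ge c|x|$ on $X$.

**Step 1 (Stability).** For $u\in\mathcal B$ and $d\in\mathbb R^X$, use the cutoff $\zeta$ from Section 3 to define
$$
z_d(y)=\sum_{x\in X}\frac{d_x}{|b_x|^2}\,b_x\cdot(y-x)\,\zeta\Big(\frac{y-x}\delta\Big).
$$
The supports are disjoint, $z_d\in\mathcal H_0$, and $L_uz_d=d$. Scaling and interpolation between integer Sobolev orders give $\|z_d\|^2\le C\delta^{2-2\nu}\sum_xd_x^2|x|^{-2}$. Since $\sum_x|x|^{-2}\le C\delta^{-N}|\log\delta|$, it follows that
$$
\|z_d\|\le C\Gamma|d|_\infty,\qquad\|\nabla z_d\|_\infty\le C\delta^{-1}|d|_\infty . \tag{5.2}
$$
For $u=u^*$, applying Lemma 5.2 to $w-z_d$ with $d=L_uw$ gives
$$
\|\nabla w\|_\infty\le C\epsilon\,\big(\|w\|+\Gamma|L_uw|_\infty\big)\qquad(w\in\mathcal H). \tag{5.3}
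$$
The same bound holds for all $u\in\mathcal B$. Replacing $L_{u^*}$ by $L_u$ changes the right side by at most $C\theta\|\nabla w\|_\infty$, which can be absorbed on the left.

**Step 2 (Invariance of the ball).** Let $t=|u-u^*|_\infty\le\eta$ and $e=E(u)-v^*$. Completing the square gives $L_ue=d$, where $d_x=-|u_x-u_x^*|_R^2$. Thus $v^*+z_d$ satisfies (2.2), and minimality yields $\|E(u)\|\le C(1+\Gamma t^2)\le C\Gamma\eta^2$. By (5.3),
$$
|T(u)-u^*|_\infty\le C\|\nabla e\|_\infty\le C\epsilon(1+\Gamma t^2)\le C\epsilon+C\theta t\le C\theta\eta . \tag{5.4}
$$
Hence $T(\mathcal B)\subset\mathcal B$ for small $\delta$.

**Step 3 (Contraction).** Testing (2.1) against $z_d$ with $d_x=\operatorname{sign}\mu_x$ gives
$$
\sum_x|\mu_x|\le C\Gamma\|E(u)\|\le C\Gamma^2\eta^2 .
$$
Let $|\dot u|_\infty=1$ and $Z=\mathcal H_0\cap\ker L_u$. The first identity in (2.4) gives $|L_u\dot w|_\infty\le C\eta$. By (5.2), the component of $\dot w$ orthogonal to $Z$ has norm at most $C\Gamma\eta$. By the second identity in (2.4) and by (5.3), its component in $Z$ has norm at most $C\epsilon\sum_x|\mu_x|$. Another application of (5.3) gives
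$$
|DT(u)\dot u|_\infty\le C\epsilon\,(\Gamma\eta+\epsilon\Gamma^2\eta^2)\le C\theta .
$$
So $T$ is a contraction of $\mathcal B$. At its fixed point, (5.4) gives $t\le C\epsilon$ and then $\|\nabla e\|_\infty\le C\epsilon$. Finally, $|e(x)|\le C\delta^\sigma|x|\le C\delta^{\sigma-1}|x|^2$ on $X$, which proves the strict inequalities. ∎

**Corollary 5.3.** Let $N=2$, and let $k$ be a Matérn kernel. The following statement is true for $\nu>2$ and false for $1<\nu<2$: for every regular problem, RKHS–PI has a locally attracting fixed point on every $\delta$-uniform set with sufficiently small $\delta$.

*Proof.* Combine Theorems 3.1 and 5.1. ∎

## 6 Conclusion and Outlook

The hypotheses of the recovery theorems in [1] do not guarantee convergence of RKHS–PI, even locally. Theorem 5.1 restores local convergence under additional conditions, three of which cannot simply be dropped. They are a sufficiently smooth kernel (Theorem 3.1), uniform centers (Theorem 4.1(a)), and a nondegenerate running cost (Theorem 4.1(b)). In the plane, the Matérn kernel with $\nu=5/2$ is smooth enough, while the one with $\nu=3/2$ is not.

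Our counterexamples concern the algorithm as implemented in [1], where the inequalities are monitored. They do not cover a variant that enforces the inequalities at each step. They show that the iterates have no limit, but give no lower bound on the size of the oscillation, so a stopping test with a positive tolerance may still be met.

Divergence with a single control input remains open. So does local convergence for regular problems and uniform centers in the range $2\le\nu\le1+N/2$. In the plane, this range is the single value $\nu=2$.

## Appendix A. Proof of Lemma 3.2

For a finitely supported family $c=(c_j)_{j\in\mathbb Z^N\setminus\{0\}}$ and an even $C^2$ function $\Psi$, put
$$
\lambda_c(F)=\sum_jc_j\cdot\nabla F(j),\qquad W(x)=\lambda_c\big(\Psi(x-\cdot)\big).
$$
Let $\Pi$ be the space of polynomials of degree at most $N+5$ that vanish at the origin. Consider the linear map
$$
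\mathcal M_\Psi c=\Big(\lambda_c|_\Pi,\ (c_j)_{j\in S},\ W(0),\ (\nabla W(j))_{j\in S}\Big),
$$
whose target is finite-dimensional.

**Step 1 (Surjectivity for $\Psi_0(x)=|x|^{2\nu}$).** A functional that annihilates the range consists of $P\in\Pi$, vectors $d_j$, a scalar $t$ and vectors $t_j$, where $j\in S$. Define
$$
F(y)=P(y)+t\Psi_0(y)+\sum_{j\in S}t_j\cdot(\nabla\Psi_0)(j-y).
$$
Then $\nabla F(j)=-d_j$ on $S$, and $\nabla F(j)=0$ at all other nonzero lattice points.

Fix a nonzero lattice vector $j$. For large $r$, each component of $\nabla F(rj)$ is a polynomial in $r$ plus $r^{2\nu-1}$ times a convergent power series in $1/r$. A nonzero function of this form has a leading power, so it cannot vanish at all large integers. By analyticity, $\nabla F$ therefore vanishes on the part of every lattice ray outside the closed unit ball.

These rays are dense, and $F$ is analytic on the connected set $\mathbb R^N\setminus(S\cup\{0\})$. Hence $F$ is constant. A nonzero $t$ or $t_j$ would make $F$ fail to be $C^\infty$ at $0$ or at $j$. Thus $t=0$ and $t_j=0$, and then $P=0$ and $d_j=0$.

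So $\mathcal M_{\Psi_0}$ is onto. It remains onto when the support of $c$ is restricted to a sufficiently large finite set $Y\supset S$.

**Step 2 (Transfer to the Matérn kernel).** Since $\nu$ is not an integer, the series for $K_\nu$ gives
$$
\Phi(x)=a_1(|x|^2)+|x|^{2\nu}a_2(|x|^2)
$$
with entire functions $a_1,a_2$ and $a_2(0)\ne0$. As $1<\nu<2$, the functions
$$
\Psi_\delta(x)=\delta^{-2\nu}\big(\Phi(\delta x)-a_1(0)-a_1'(0)\delta^2|x|^2\big)
$$
converge to $a_2(0)\Psi_0$ in $C^2_{\rm loc}$. They also satisfy
$$
|D^l\Psi_\delta(x)|\le C_l|x|^{2\nu-l}\qquad(l\ge4,\ 0<|x|\le2/\delta). \tag{A.1}
$$
For small $\delta$, the maps $\mathcal M_{\Psi_\delta}$ on $(\mathbb R^N)^Y$ therefore have uniformly bounded right inverses. Choose a bounded $c$ with $c_{e_1}=\xi$ and all other components of $\mathcal M_{\Psi_\delta}c$ equal to zero.

Because $\lambda_c$ annihilates quadratics, $w(\delta x)=\delta^{2\nu-1}W(x)$. This gives the vanishing conditions. Because $\lambda_c$ annihilates all polynomials of degree at most $N+5$, Taylor's formula and (A.1) give
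$$
|\nabla W(x)|\le C|x|^{2\nu-N-7}\le C|x|^{-N-3}\qquad\Big(2\max_{j\in Y}|j|\le|x|\le1/\delta\Big).
$$
On bounded sets, $\nabla W$ is uniformly bounded by the $C^2_{\rm loc}$ convergence. This proves the decay estimate. ∎

## Appendix B. Proof of Lemma 5.2

We integrate a local average of $\nabla w$ along an optimal trajectory. The averaging radius is of order $\delta$ at both ends of the trajectory and larger in between.

Normalize $\|w\|+\delta^{-1}\|\nabla w\|_\infty=1$. It suffices to prove $\|\nabla w\|_\infty\le C\delta^\sigma$, since $\sigma>1$ then lets us absorb the second term of the normalization. Put $r=b\cdot\nabla w$.

**Step 1 (Local approximation).** Extend $w$ and $b$ to $H^m(\mathbb R^N)$ and $H^{m-1}(\mathbb R^N)$ with bounded norms. There is a measure $\mathfrak m$ of total mass at most $C$ such that
$$
|w|_{H^m(B)}^2+|b|_{H^{m-1}(B)}^2\le\mathfrak m(B)
$$
for every ball $B$. For fractional $m$, its density is obtained by integrating the Slobodeckij integrand over one variable. We use two standard facts.

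First, consider a bounded convex domain and a set $X$ of sufficiently small fill distance $O(\delta)$. Every polynomial $\pi$ of degree at most $2m$ satisfies
$$
|\pi(z)|\le C\max_{X\cap B(z,C_1\delta)}|\pi|\qquad(z\in\Omega). \tag{B.1}
$$
This follows from local polynomial reproduction [14, Theorem 3.14]. We take $C_1\ge\operatorname{diam}\Omega$ and define
$$
a(z,s)=s^{\nu-1}\,\mathfrak m\big(B(z,C_1s)\big)^{1/2}.
$$

Second, the Bramble–Hilbert lemma, including its fractional form [16], can be combined with Sobolev embedding and scaling. It gives polynomial fields $P$ and $Q$ of degree less than $m$, with $P$ a gradient, such that
$$
|\nabla w-P|+s|D(\nabla w-P)|+|b-Q|+s|D(b-Q)|\le Ca(z,s)\quad\text{on }B(z,C_1s). \tag{B.2}
$$
For $\delta\le s\le1$, the normalization and $\nu>2$ imply $|P|\le Cs$ and $|DP|\le C$ on $B(z,C_1s)\cap\Omega$.

Take $s=\delta$. On this set, $|r-Q\cdot P|\le C(|z|+\delta)a(z,\delta)$. Since $r=0$ on $X$, applying (B.1) to $Q\cdot P$ yields
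$$
|r(z)|\le C(|z|+\delta)\,a(z,\delta)\qquad(z\in\Omega). \tag{B.3}
$$

**Step 2 (Averaging).** Choose a nonzero function $0\le\phi\in C_c^\infty(\Omega)$. Let $(\pi_i)$ be an orthonormal basis, for the weight $\phi$, of the polynomials of degree at most $2m$. Set
$$
K(z,y)=\phi(y)\sum_i\pi_i(z)\pi_i(y),\qquad\mathcal A_{z,s}F=\int K(z,y)\,F\big(z+s(y-z)\big)\,dy .
$$
For $z\in\Omega$ and $0<s\le1$, convexity shows that this average uses only points of $B(z,C_1s)\cap\Omega$. Also $\mathcal A_{z,s}\pi=\pi(z)$ for polynomials of degree at most $2m$.

For $\delta\le s\le1$, integration by parts, (B.3) and Fubini's theorem give
$$
|\mathcal A_{z,s}\nabla r|\le Cs^{-1-N/2}\|r\|_{L^2(B(z,C_1s)\cap\Omega)}\le C(|z|+s)\,\delta^{m-1}s^{-m}\,a(z,2s). \tag{B.4}
$$

**Step 3 (Evolution of the average).** Let $\dot z=b(z)$ with $z(0)=x\in\Omega$, and let $s(t)\in[\delta,1]$ be Lipschitz. Put $p(t)=\mathcal A_{z(t),s(t)}\nabla w$. We claim that, for almost every $t$,
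$$
\dot p+Db(z)^\top p=\mathcal A_{z,s}\nabla r+O\big(a(z,s)(1+|\dot s|/s)\big). \tag{B.5}
$$

Fix a time, and keep the corresponding polynomials $P,Q$ fixed while differentiating. Write $W=\nabla w-P$, $a=a(z,s)$ and $\mathcal A=\mathcal A_{z,s}$. Then $p=P(z)+\mathcal AW$.

The point $z+s(y-z)$ moves with velocity $(1-s)b(z)+\dot s(y-z)$. This differs from the value of $b$ at that point by $O(s+|\dot s|)$. Differentiating $K$ contributes $O(a)$. Hence (B.2) gives
$$
\dot p=DP(z)b(z)+\mathcal A(DW\,b)+O\big(a(1+|\dot s|/s)\big).
$$
On $B(z,C_1s)\cap\Omega$, the bounds on $P$ and $DP$ and (B.2) also give
$$
\nabla r=D^2w\,b+Db^\top\nabla w=DW\,b+\big(DP\,Q+DQ^\top P\big)+O(a).
$$
The polynomial in parentheses is reproduced by $\mathcal A$. Its value at $z$ is $DP(z)b(z)+Db(z)^\top p+O(a)$. This proves (B.5).

**Step 4 (Choice of the radius).** By (R2)–(R4), $v^*$ decays exponentially along trajectories, so $|z(t)|\le Ce^{-ct}|x|$. Thus $Db(0)$ is Hurwitz, and $Db(z(t))\to Db(0)$ uniformly in $x$. The solution of $\dot Y=Db(z)Y$, $Y(0)=I$, therefore satisfies $|Y(t)|\le Ce^{-ct}$, possibly with a smaller $c>0$.

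Choose
$$
\ell(t)=\delta+\min(t,1)\,|z(t)|,\qquad s(t)=\big(\delta^{m-1}\ell(t)\big)^{1/m}.
$$
Then $\delta\le s\le\ell\le\delta+|z|$ and $|\dot s|/s\le C|z|/\ell$. Also $s\le C\delta^{(m-1)/m}\le1$ for small $\delta$.

Since $s(0)=\delta$, we have $|p(0)-\nabla w(x)|\le C\delta^{\nu-1}$ by (B.2). Integrating $\frac d{dt}(Y^\top p)$ over $[0,\infty)$ and using (B.4) and (B.5), we obtain
$$
|\nabla w(x)|\le C\delta^{\nu-1}+C\int_0^\infty e^{-ct}\,a(z,2s)\,\frac{\delta+|z|}{\ell}\,dt . \tag{B.6}
$$

**Step 5 (Summation).** By Gronwall's inequality, there is $t_0\in(0,1]$ such that $|b(z(t))-b(z(t'))|\le\frac12|b(z(t'))|$ whenever $|t-t'|\le t_0$. For such times, (5.1) shows that $|z(t)|$ and $|z(t')|$ are comparable and that
$$
|z(t)-z(t')|\ge c\,|z(t')|\,|t-t'|. \tag{B.7}
$$

Divide $[t_0,\infty)$ into intervals of length $t_0$. Divide $[0,t_0]$ into one initial interval of length at most $\delta$ and $O(|\log\delta|)$ dyadic intervals. On each of these intervals $I$, the quantities $|z|$, $\ell$ and $s$ vary by bounded factors, and
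$$
|I|\,(\delta+|z|)\le C\ell .
$$
By (B.7) and $s\ge\delta$, the set of times in $I$ at which $B(z,2C_1s)$ contains a given point has measure at most $Cs/(\delta+|z|)$. Hence
$$
\int_I\mathfrak m\big(B(z,2C_1s)\big)\,dt\le \frac{Cs}{\delta+|z|}.
$$
The Cauchy–Schwarz inequality and $\ell=s^m\delta^{1-m}$ now give
$$
\int_Ia(z,2s)\,\frac{\delta+|z|}\ell\,dt\le Cs^{\nu-1}\Big(\frac s\ell\Big)^{1/2}=C\delta^{(m-1)/2}s^{(m-N-1)/2}\le C\delta^{\sigma_0}.
$$
The last inequality uses $m>N+1$. Summing in (B.6), we conclude that
$$
|\nabla w(x)|\le C\delta^{\nu-1}+C\delta^{\sigma_0}|\log\delta|\le C\delta^\sigma .\qquad∎
$$

## References

[1] T. Ehring, B. Azmi, B. Haasdonk, *Recovery of the optimal control value function in reproducing kernel Hilbert spaces from verification conditions*, arXiv:2512.07477, 2025.

[2] Y. Chen, B. Hosseini, H. Owhadi, A. M. Stuart, *Solving and learning nonlinear PDEs with Gaussian processes*, J. Comput. Phys. 447 (2021).

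[3] P. Batlle, Y. Chen, B. Hosseini, H. Owhadi, A. M. Stuart, *Error analysis of kernel/GP methods for nonlinear and parametric PDEs*, arXiv:2305.04962, 2023.

[4] M. Bacchetta, T. Ehring, B. Haasdonk, *On symmetric kernel collocation for nonlinear PDEs*, arXiv:2607.06276, 2026.

[5] P. Giesl, H. Wendland, *Meshless collocation: error estimates with application to dynamical systems*, SIAM J. Numer. Anal. 45 (2007).

[6] B. Hamzi, U. Vaidya, *Kernel-based LMI approaches to solving the Hamilton–Jacobi–Bellman equation and nonlinear optimal control*, arXiv:2603.01084, 2026.

[7] Y. Nakano, *Convergence of kernel and neural-network methods for Hamilton–Jacobi–Bellman equations on unbounded domains*, arXiv:2610.09299, 2026.

[8] T. Ehring, B. Azmi, B. Haasdonk, *On the convergence of the policy iteration for infinite-horizon nonlinear optimal control problems*, arXiv:2507.09994, 2025.

[9] D. P. Bertsekas, *Approximate policy iteration: a survey and some new methods*, J. Control Theory Appl. 9 (2011).

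[10] T. Hall, I. Smears, E. Süli, H. Wells, *The effect of quadrature on the convergence of policy iteration for Hamilton–Jacobi–Bellman equations*, arXiv:2606.24806, 2026.

[11] H. Ramsin, P.-Å. Wedin, *A comparison of some algorithms for the nonlinear least squares problem*, BIT 17 (1977).

[12] M. Shub, *Global Stability of Dynamical Systems*, Springer, 1987.

[13] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, B. Recht, *First-order methods almost always avoid strict saddle points*, Math. Program. 176 (2019).

[14] H. Wendland, *Scattered Data Approximation*, Cambridge University Press, 2005.

[15] J. Bochnak, M. Coste, M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[16] T. Dupont, R. Scott, *Polynomial approximation of functions in Sobolev spaces*, Math. Comp. 34 (1980).
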